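# Convergence of Pseudo-Bayes Factors Below the Exponential Scale and Consistency in Nested Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-Bayes factors are often used to decide whether a parametric model should give way to a nonparametric extension. When both models contain the truth, both have Kullback–Leibler divergence rate zero, and exponential convergence theory cannot tell them apart. In this article we develop a theory at all smaller scales.

For any log-concave prior and any exp-concave model with bounded log-likelihood ratios, we prove that the log pseudo-Bayes factor against the truth equals $-D_n$ up to an error of order $\sqrt{1+D_n}$ times a power of $\log n$. Here $D_n$ is the total Kullback–Leibler risk of the leave-one-out predictive densities. The bound is non-asymptotic and dimension-free. It needs no smoothness, entropy, identifiability or prior mass condition, and it permits misspecification.

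For Gaussian process regression with normal, binary, Poisson or geometric responses, we then find the exact rate, which is minus one half of an explicit effective dimension. It follows that in this setup the pseudo-Bayes factor consistently selects a true parametric submodel if and only if the larger model is infinite-dimensional.

## 1. Introduction

Consider two Bayesian models $\mathcal M_1$ and $\mathcal M_2$ for data $z_1,\dots,z_n$, and let $z_{-i}$ denote the data without $z_i$. The pseudo-Bayes factor (PBF) of Geisser and Eddy (1979) is
$$
PBF^{(n)}(\mathcal M_1,\mathcal M_2)=\prod_{i=1}^n\frac{\pi(z_i\mid z_{-i},\mathcal M_1)}{\pi(z_i\mid z_{-i},\mathcal M_2)} .
$$

Chatterjee and Bhattacharya (2020) study $n^{-1}\log PBF^{(n)}$ under the conditions of Shalizi (2009). They identify its limit as a difference of Kullback–Leibler (KL) divergence rates. Their simulations include a comparison of a true Poisson log-linear regression with a Gaussian process regression that contains it. In that comparison both rates vanish, so the limit does not say which model wins. Nested nonparametric comparisons also arise in applications; see Tuyishimire, Logan and Laud (2018).

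For Bayes factors, consistency in such comparisons is established in Dass and Lee (2004) and Ghosal, Lember and van der Vaart (2008). For PBF the familiar results are negative: leave-one-out selection between nested parametric models is inconsistent (Stone, 1977; Shao, 1993; Gelfand and Dey, 1994).

The finer theory of Bayesian cross-validation is mostly finite-dimensional. This includes Watanabe (2010), Sivula et al. (2025), Choi, Spencer and Dey (2026), and the $\sqrt n$-scale limit theory of Kepplinger, Vidyashankar and Dey (2027). General stability arguments (Bousquet and Elisseeff, 2002; Bayle et al., 2020) also work at the scale $\sqrt n$, which exceeds the whole signal in the Gaussian process comparisons considered below.

The closest positive results are those of Li (1987), van der Vaart, Dudoit and van der Laan (2006) and Yang (2007). They show that cross-validation can resolve nonparametric risks. The first concerns linear estimators, and the other two need a growing validation sample. PBF has a nonlinear estimator and a validation sample of size one.

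In this article we prove two main results.

- **A general expansion (Theorem 4).** For log-concave priors in any dimension, the log PBF concentrates at the square root of the predictive risk, up to logarithms. The reason is that these posteriors respond stably to deletions of *every order*. This lets us recover the leave-one-out score by extrapolation from a few hold-out scores.
- **An exact rate and a dichotomy (Theorems 7 and 8).** In Gaussian process regression with kernel eigenvalues $\lambda_j$, the log PBF in favour of a true parametric submodel is asymptotic to
$$\frac12\sum_j\Big(\frac{n\lambda_j}{1+n\lambda_j}\Big)^2$$
whenever the kernel has infinite rank. Within this class, the classical inconsistency occurs exactly at finite rank.

The rest of the paper is arranged as follows. Section 2 gives the setup and Section 3 recalls the inequalities we use. Section 4 treats log-concave priors and Section 5 treats Gaussian process regression. Illustrations follow in Section 6 and a summary in Section 7. Two technical proofs are in the Appendix.

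## 2. Preliminaries and general setup

### 2.1 Pseudo-Bayes factor and predictive risk

Let $z_1,\dots,z_n$ be independent with true densities $p_1,\dots,p_n$. Fixed covariates are absorbed into the index $i$. With random covariates, $z_i=(x_i,y_i)$ and the covariate density cancels from every ratio.

A model $\mathcal M$ consists of densities $f_i(\cdot\mid\theta)$, $\theta\in\Theta$, and a prior $\pi$. For $J\subseteq\{1,\dots,n\}$ put
$$
\ell_i(\theta)=\log\frac{f_i(z_i\mid\theta)}{p_i(z_i)},\qquad M_{-J}=\int\exp\Big\{\sum_{i\notin J}\ell_i\Big\}d\pi,\qquad M=M_{-\emptyset},
$$
and define
$$
u_i=\frac{M}{M_{-i}}=\frac{\pi(z_i\mid z_{-i},\mathcal M)}{p_i(z_i)},\qquad a_i=\log u_i,\qquad S_n(\mathcal M)=\sum_{i=1}^n a_i .
$$
Then $\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)=S_n(\mathcal M_1)-S_n(\mathcal M_2)$.

The symbols $E$ and $\|\cdot\|_p$ refer to the true law. We write $E_i$ for integration over $z_i$ alone, $Q_i=\mathrm{Id}-E_i$, and $\mu(\varphi)=\int\varphi\,d\mu$. Note that $E_iu_i=1$. The total leave-one-out loss and risk are
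$$
Z_n=\sum_i KL\big(p_i,\pi(\cdot\mid z_{-i},\mathcal M)\big)=-\sum_iE_ia_i,\qquad D_n=EZ_n .
$$
With $\psi(a)=e^a-1-a$ and $\Psi=\sum_i\psi(a_i)$, we have $E\Psi=D_n$ and
$$
S_n=\sum_i(u_i-1)-\Psi,\qquad S_n+Z_n=\sum_iQ_ia_i,\qquad \Psi-Z_n=\sum_iQ_i\psi(a_i). \tag{2.1}
$$

### 2.2 Assumptions

- **(A1)** $\Theta$ is a closed convex subset of a separable Banach space. The prior is log-concave, meaning that all its finite-dimensional continuous linear images are log-concave.
- **(A2)** For some $\alpha\in(0,1]$, each map $\theta\mapsto f_i(z\mid\theta)^\alpha$ is concave and continuous.
- **(A3)** $|\ell_i(\theta)|\le B$ for all $i$, $\theta$ and $z_i$.

We set $\kappa=e^{2B}/\alpha$. The truth need not belong to the model.

### 2.3 Examples of the setup

(i) Binary logit or probit regression is covered when the regression function ranges over a uniformly bounded closed convex set and the true success probabilities stay away from $0$ and $1$. The number of covariates is arbitrary. The prior may be a series with independent uniform coefficients, or a Gaussian or Laplace process conditioned on that set. The set may also impose a shape constraint such as monotonicity.

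(ii) Density models that are affine in $\theta$, such as mixtures with unknown weights, satisfy (A2) with $\alpha=1$.

Unbounded responses and unconditioned Gaussian priors are treated in Section 5.

## 3. A brief overview of the inequalities used

**(I1) Brascamp and Lieb (1976).** Let $\pi$ be log-concave on $\mathbb R^N$ and $d\mu\propto e^{-V}d\pi$, where $V$ has positive definite Hessian. Then
$$\mathrm{Var}_\mu\varphi\le\mu\big(\nabla\varphi^T(\nabla^2V)^{-1}\nabla\varphi\big).$$
In particular, if $\mu$ has a log-concave density with respect to $N(0,K)$, then $\mathrm{Var}_\mu\varphi\le\mu(\nabla\varphi^TK\nabla\varphi)$.

**(I2) Efron–Stein inequalities.** Let $F,W_1,\dots,W_n$ be bounded functions of the data such that $F-W_k$ does not depend on $z_k$. Then $\mathrm{Var}F\le E\sum_kW_k^2$, and for $p\ge2$,
$$
\|F-EF\|_p\le 2p^{3/2}\Big\|\sum_kW_k^2\Big\|_{p/2}^{1/2}.
$$
To see the second bound, note that the martingale differences of $F$ in the natural filtration are $E(W_k\mid\mathcal F_k)-E(W_k\mid\mathcal F_{k-1})$. Apply Burkholder's square function inequality, with constant $p-1$. Then apply the dual Doob inequality $\|\sum E(U_k\mid\mathcal F_k)\|_q\le q\|\sum U_k\|_q$, valid for $U_k\ge0$ and $q\ge1$.

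**(I3) Bernstein's inequality.** A sum of independent centred variables, bounded by $b$ and with total variance $v$, has $L^p$ norm at most $C(\sqrt{pv}+pb)$.

## 4. Convergence of PBF under log-concave priors

We assume (A1)–(A3) throughout this section.

### 4.1 Stability under deletions of every order

Let $A\subseteq\{1,\dots,n\}$, and let $d\mu_A\propto\exp\{s\ell_j+\sum_{i\in A}\ell_i\}d\pi$. Here $j\notin A$ and $s\in[0,1]$ are fixed, and the term $s\ell_j$ may be absent.

**Lemma 1.** For every continuously differentiable function $\Phi$ of $(\ell_i)_{i\in A}$,
$$\mathrm{Var}_{\mu_A}\Phi\le\alpha^{-1}\sum_{i\in A}\mu_A\{(\partial_i\Phi)^2\}.$$

*Proof.* See Appendix A. ∎

Let $\xi_j$ be a function of $u_j$. Write $\xi_j^{-J}$ for its value when the observations in $J$ are deleted, so that $u_j^{-J}=M_{-J}/M_{-(J\cup\{j\})}$. For $j\notin I$ put
$$
\Delta_I\xi_j=\sum_{J\subseteq I}(-1)^{|J|}\xi_j^{-J}.
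$$
Let $\Delta$ be the symmetric matrix with zero diagonal and entries
$$\Delta_{ik}=a_i-a_i^{-k}=\log\frac{M\,M_{-\{i,k\}}}{M_{-i}M_{-k}}.$$

**Lemma 2.** Let $\xi_j$ be $u_j-1$ or $a_j$. For every data set and every $m\ge1$,
$$
\sum_{|I|=m,\ j\notin I}(\Delta_I\xi_j)^2\le\kappa^{m+1}m!. \tag{4.1}
$$
Moreover, $\|\Delta\|_{op}\le2\kappa^3$.

The proof is a deletion analogue of iterating a Poincaré inequality on Appell polynomials, as in Li and Liu (2022).

*Proof.* For $J\subseteq I\subseteq A$, let
$$\rho_J^A=\frac{d\mu_{A\setminus J}}{d\mu_A},\qquad P_I^A=\sum_{J\subseteq I}(-1)^{|J|}\rho_J^A.$$
Then $\mu_A(P_I^A)=0$ for $I\neq\emptyset$, and $\rho_i^A\le e^{2B}$. Each $\rho_J^A$ is a constant multiple of $\exp(-\sum_{i\in J}\ell_i)$, and $\rho_J^A=\rho_i^A\rho_{J\setminus i}^{A\setminus i}$ for $i\in J$. Differentiating in the variable $\ell_i$ therefore gives
$$
\partial_iP_I^A=\rho_i^A\,P_{I\setminus i}^{A\setminus i}\quad(i\in I),\qquad \partial_iP_I^A=0\quad(i\notin I).
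$$

We claim that for all $A$ and all real coefficients $h_I$,
$$
\mu_A\Big\{\Big(\sum_{|I|=m}h_IP_I^A\Big)^2\Big\}\le\kappa^mm!\sum_{|I|=m}h_I^2. \tag{4.2}
$$
This is trivial for $m=0$. For $m\ge1$, use Lemma 1 and $(\rho_i^A)^2d\mu_A\le e^{2B}d\mu_{A\setminus i}$. The left side is then at most
$$
\kappa\sum_{i\in A}\mu_{A\setminus i}\Big\{\Big(\sum_{I\ni i}h_IP_{I\setminus i}^{A\setminus i}\Big)^2\Big\}\le\kappa^m(m-1)!\sum_i\sum_{I\ni i}h_I^2,
$$
by induction. Each $I$ is counted $m$ times, which proves (4.2).

By duality, $\sum_{|I|=m}\mu_A(\varphi P_I^A)^2\le\kappa^mm!\,\mu_A(\varphi^2)$ for bounded $\varphi$. Also,
$$\mu_A(\varphi P_I^A)=\sum_{J\subseteq I}(-1)^{|J|}\mu_{A\setminus J}(\varphi).$$
Take $A=\{1,\dots,n\}\setminus\{j\}$. The choice $s=0$, $\varphi=e^{\ell_j}$ gives (4.1) for $u_j-1$. Since $a_j^{-J}=\int_0^1\mu_{A\setminus J}(\ell_j)\,ds$, the choice $\varphi=\ell_j$ and Jensen's inequality in $s$ give (4.1) for $a_j$.

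Finally, let $\mu$ be the full posterior, $\rho_i=u_ie^{-\ell_i}$ and $\Gamma_{ik}=\mathrm{Cov}_\mu(\rho_i,\rho_k)$. By (4.2) with $m=1$, we have $0\le\Gamma\le\kappa\,\mathrm{Id}$. For $i\ne k$ we have $e^{\Delta_{ik}}=1+\Gamma_{ik}$ and $|\Delta_{ik}|\le2B$. Hence
$$
|\Delta_{ik}|\le e^{2B}|\Gamma_{ik}|,\qquad 0\le\Gamma_{ik}-\Delta_{ik}\le e^{2B}\Delta_{ik}^2. \tag{4.3}
$$
The off-diagonal part of $\Gamma$ has norm at most $\kappa$. By (4.1) and (4.3), it differs from $\Delta$ by a symmetric matrix whose absolute row sums are at most $\kappa^3$. ∎

### 4.2 Extrapolation from hold-out scores

Fix $p\ge\max(2,\log n)$. For the rest of this section, $\lesssim$ denotes inequality up to a factor $(\kappa p)^c$, where $c$ is an absolute constant.

**Lemma 3.** Let $(\xi_j)$ be one of the three families $(u_j-1)$, $(a_j)$, $(\psi(a_j))$. Put $G(\xi)=\sum_j\sum_{k\ne j}(Q_k\xi_j)^2$. Then
$$
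\Big\|\sum_jQ_j\xi_j\Big\|_p\lesssim1+\Big\|\sum_jE_j\xi_j^2\Big\|_p^{1/2}, \tag{4.4}
$$
$$
\|G(\xi)\|_p\lesssim1+\Big\|\sum_j\xi_j^2\Big\|_p. \tag{4.5}
$$

The proof combines Richardson extrapolation with resampling. Related resampling arguments appear in Bousquet, Klochkov and Zhivotovskiy (2020) and Ivanisvili, van Handel and Volberg (2020).

*Proof.* In all three cases $|\xi_j|\le2\kappa$, and (4.1) holds with an extra factor $4$.

*Extrapolation.* Let $T_t^j=\prod_{k\ne j}(\mathrm{Id}-tQ_k)$. This operator averages over resampling each coordinate other than $j$ with probability $t$.

Write $\xi_j=\sum_q\xi_j^{[q]}$ for the orthogonal Hoeffding decomposition by degree in those coordinates. Then $T_t^j\xi_j^{[q]}=(1-t)^q\xi_j^{[q]}$. The projection $Q_I=\prod_{k\in I}Q_k$ annihilates $\xi_j^{-J}$ for nonempty $J\subseteq I$. Thus $Q_I\xi_j=Q_I\Delta_I\xi_j$, and for $r\ge1$,
$$
\sum_q\binom qr\|\xi_j^{[q]}\|_2^2=\sum_{|I|=r,\ j\notin I}\|Q_I\xi_j\|_2^2\le4\kappa^{r+1}r!. \tag{4.6}
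$$

Set $m=\lceil p^2\rceil$, $\tau=(6e\kappa m^3)^{-1}$ and $t_l=l^2\tau$ for $1\le l\le m$. The Lagrange weights for extrapolating from these nodes to $0$ are
$$
c_l=\frac{2(-1)^{l-1}(m!)^2}{(m-l)!\,(m+l)!},\qquad |c_l|\le2.
$$
The interpolation remainder formula gives
$$\Big|1-\sum_lc_l(1-t_l)^q\Big|\le\binom qm\tau^m(m!)^2.$$
Counting pairs of sets by their union gives $\binom qm^2\le\sum_{r=m}^{2m}3^r\binom qr$. By (4.6), the error $R_j=\xi_j-\sum_lc_lT_{t_l}^j\xi_j$ therefore satisfies
$$
\|R_j\|_2^2\le4\kappa\,\tau^{2m}(m!)^4\sum_{r=m}^{2m}(3\kappa)^rr!\le8\kappa(6\kappa m^3\tau)^{2m}=8\kappa e^{-2m}.
$$
Also $|R_j|\le6\kappa m$. Interpolating between these two bounds gives
$$
\|R_j\|_{2p}\le6\kappa m\,e^{-m/p}\le6\kappa m/n .
$$
Hence $\|\sum_jQ_jR_j\|_p\lesssim1$ and $\|G(R)\|_p\lesssim1$. Since $\sum_l|c_l|\lesssim1$ and $1/t_l\lesssim1$, it suffices to prove both bounds with $T_t^j\xi_j$ on the left, allowing a factor $1/t$.

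*Proof of (4.4).* Let $A$ contain each index independently with probability $t$. Obtain $\tilde z$ from $z$ by replacing the coordinates in $A$ with independent copies. Then
$$
\sum_jQ_jT_t^j\xi_j=\frac1t\,E\Big[\sum_{j\in A}(Q_j\xi_j)(z_j,\tilde z_{-j})\ \Big|\ z\Big].
$$
Given $(A,\tilde z)$, the held-out variables $z_j$, $j\in A$, are independent and have their original laws. The summands are then independent, centred and bounded by $4\kappa$. Their total variance is at most $(\sum_jE_j\xi_j^2)(\tilde z)$. Now apply (I3) and Jensen's inequality, noting that $\tilde z$ has the law of $z$.

*Proof of (4.5).* Fix $z$ and $j$. The variables $e_k=(t-1_{k\in A})/\sqrt{t(1-t)}$ are orthonormal. For $k\neq j$,
$$
E\big[e_k\,\xi_j(z_j,\tilde z_{-j})\mid z\big]=\sqrt{\frac t{1-t}}\;Q_kT_t^j\xi_j .
$$
Let $T_t=T_t^j\{(1-t)\mathrm{Id}+tE_j\}$, which does not depend on $j$. Bessel's inequality gives
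$$
\sum_{k\ne j}(Q_kT_t^j\xi_j)^2\le\frac{1-t}t\,T_t^j(\xi_j^2)\le\frac1t\,T_t(\xi_j^2).
$$
Sum over $j$, and use the fact that $T_t$ is a contraction on $L^p$. ∎

### 4.3 The main convergence result

**Theorem 4.** There is an absolute constant $c$ with the following property. Under (A1)–(A3), for all $n\ge2$ and $t\ge0$, with probability at least $1-e^{-t}$,
$$
|S_n+D_n|+|Z_n-D_n|\le\{\kappa(2+t+\log n)\}^c\sqrt{1+D_n}.
$$

*Proof.* For $|a|\le B$, each of $a^2$, $(e^a-1)^2$ and $\psi(a)^2$ is $\lesssim\psi(a)$. Since $\sum_jE_j\psi(a_j)=Z_n$, equations (2.1) and (4.4) give
$$
\|S_n+Z_n\|_p+\|\Psi-Z_n\|_p\lesssim1+\|Z_n\|_p^{1/2}. \tag{4.7}
$$

It remains to control $\Psi$. Put $\chi(b,v)=e^b(e^v-1-ve^v)$. Then $\partial_v\chi=-ve^{b+v}$, and
$$
\psi(a_i)=\psi(a_i^{-k})+(u_i-1)\Delta_{ik}+\chi(a_i^{-k},\Delta_{ik}). \tag{4.8}
$$
Define
$$
W_k=\psi(a_k)+\sum_{i\ne k}(u_i-1)\Delta_{ik}+\sum_{i\ne k}\big\{\chi(a_i^{-k},\Delta_{ik})-\chi(a_i^{-k},E_k\Delta_{ik})\big\}.
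$$
By (4.8), $\Psi-W_k$ does not depend on $z_k$.

Summed over $k$, the squares of the first two terms of $W_k$ are $\lesssim\Psi$. For the second term this uses $\|\Delta\|_{op}\le2\kappa^3$. Since $\Delta_{ik}-E_k\Delta_{ik}=Q_ka_i$, the third term is bounded in absolute value by
$$
e^B\sum_{i\ne k}\big(|\Delta_{ik}|+|E_k\Delta_{ik}|\big)|Q_ka_i|\le2\kappa e^B\Big\{\sum_{i\ne k}(Q_ka_i)^2\Big\}^{1/2}.
$$
Here we used $\sum_i\Delta_{ik}^2\le\kappa^2$, which holds for every data set by (4.1). Thus $\sum_kW_k^2\lesssim\Psi+G(a)$. By (I2) and (4.5),
$$
\|\Psi-D_n\|_p\lesssim1+\|\Psi\|_p^{1/2}. \tag{4.9}
$$

Let $x$ be the sum of the left sides of (4.7) and (4.9). Both $\|Z_n\|_p$ and $\|\Psi\|_p$ are at most $D_n+x$. Hence $x\le L\sqrt{1+D_n+x}$ for some $L\lesssim1$, and so $x\le L^2+L\sqrt{1+D_n}$. Take $p=2+t+\log n$ and apply Markov's inequality. ∎

**Theorem 5.** (a) Let $\mathcal M_1$ and $\mathcal M_2$, which may vary with $n$, satisfy (A1)–(A3) with $\kappa$ bounded by a power of $\log n$. Then for some $c'$, almost surely,
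$$
\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)=D_n(\mathcal M_2)-D_n(\mathcal M_1)+O\Big((\log n)^{c'}\sqrt{1+D_n(\mathcal M_1)+D_n(\mathcal M_2)}\Big).
$$

(b) Let $\widehat{\mathcal M}$ be selected by PBF from $N$ models satisfying (A1)–(A3) with a common $\kappa$. With probability at least $1-e^{-t}$,
$$
\sqrt{1+D_n(\widehat{\mathcal M})}\le\min_{\mathcal M}\sqrt{1+D_n(\mathcal M)}+\{\kappa(2+t+\log(nN))\}^c .
$$

*Proof.* For (a), take $t=2\log n$ in Theorem 4 and use the Borel–Cantelli lemma.

For (b), denote the left side by $x$, the minimum by $y$ and the last term by $L$. By a union bound, $|S_n+D_n|\le L\sqrt{1+D_n}$ for all $N$ models with the stated probability. Since $\widehat{\mathcal M}$ maximizes $S_n$, we get $x^2-y^2\le L(x+y)$, that is, $x\le y+L$. ∎

**Remark 6.** Suppose the data are fair coin tosses.

A point prior at $1/2+\gamma$, with $0<\gamma\le 1/4$, has $\mathrm{Var}\,S_n\asymp D_n\asymp n\gamma^2$. So the order $\sqrt{D_n}$ cannot be improved at any scale between $1$ and $n$.

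Log-concavity cannot be omitted. For the uniform prior on $\{1/3,2/3\}$, we have $D_n\sim(n/2)\log(9/8)$. But $S_n=-n\log(9/8)$ whenever heads and tails are tied, and this happens infinitely often. This is a Bayesian version of the classical majority-rule example for leave-one-out estimates; see Kearns and Ron (1999).

## 5. Convergence of PBF in Gaussian process regression

Let $(x_i,y_i)$ be iid. Suppose that $x_i$ has a density on $[0,1]^d$ bounded away from $0$ and $\infty$, and that $y_i\mid x_i\sim f(\cdot\mid\eta_0(x_i))$. The model replaces $\eta_0$ by an unknown function $\eta$. Let $l(y,t)=\log f(y\mid t)$ be finite and three times continuously differentiable in $t$. We assume the following.

- **(G1)** For each compact interval $\mathcal T$ there are $c_0>0$ and a function $b(y)\ge1$ such that, for $t\in\mathcal T$,
$$-l''\ge c_0,\qquad |l'|+|l''|+|l'''|\le b(y),\qquad \sup_{t\in\mathcal T}\int e^{c_0b(y)}f(y\mid t)\,dy<\infty .$$
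- **(G2)** The prior for $\eta$ is a centred Gaussian process with paths in the Hölder space $C^\beta[0,1]^d$ for some $\beta>d/2$. Its reproducing kernel Hilbert space is $\mathbb H\neq\{0\}$.

Put $\epsilon_i=l'(y_i,\eta_0(x_i))$ and $w_i=-l''(y_i,\eta_0(x_i))$. Condition (G1) justifies differentiation under the integral, so
$$E(\epsilon_i\mid x_i)=0,\qquad E(\epsilon_i^2\mid x_i)=E(w_i\mid x_i)=:\mathcal I(x_i).$$
The function $\mathcal I$ is bounded away from $0$ and $\infty$.

Let $\lambda_j>0$ be the eigenvalues of the quadratic form $E\{\mathcal I(x_1)h(x_1)^2\}$ on $\mathbb H$. These are the eigenvalues of the prior covariance kernel under the information-weighted design, and there are $\dim\mathbb H$ of them. Define
$$
d_n=\sum_j\Big(\frac{n\lambda_j}{1+n\lambda_j}\Big)^2 .
$$
Thus $d_n\to\infty$ if and only if $\dim\mathbb H=\infty$.

**Theorem 7.** Assume (G1), (G2) and $\eta_0\in\mathbb H$.

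(a) There is a deterministic sequence $D_n^*\sim d_n/2$ such that
$$
S_n=-D_n^*+O_P\big(\sqrt{d_n}\big),
$$
and, for some $c'$, $S_n=-D_n^*+O\big(\sqrt{d_n}(\log n)^{c'}\big)$ almost surely.

(b) Suppose that $\dim\mathbb H=q<\infty$. Let $\phi=(\phi_1,\dots,\phi_q)^T$ be a basis of $\mathbb H$ with $E(\mathcal I\phi\phi^T)=\mathrm{Id}$, and put $\zeta_n=n^{-1/2}\sum_i\epsilon_i\phi(x_i)$. Then
$$S_n=\tfrac12|\zeta_n|^2-q+o_P(1).$$

Part (b) is the classical expansion (Stone, 1977; Gelfand and Dey, 1994). We include it to complete the dichotomy.

*Proof.* Call a sequence *negligible* if it is $O(n^{-a})$ for every $a$. Say that an event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. The constants $c,C>0$ may now depend on the model. Put
$$\delta=(\log n)^{-2},\qquad \sigma=n^{-\beta/(2\beta+d)}.$$
Because $\beta>d/2$, the sequence $n\sigma^4$ tends to zero at a polynomial rate. Apply (G1) to an interval containing all points within distance $2$ of the range of $\eta_0$, and write $b_i=b(y_i)$.

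*Step 1: localization.* Let $\Theta_n=\{\eta:\|\eta-\eta_0\|_\infty\le\delta\}$. Appendix B shows that w.o.p. the full posterior and all leave-one-out posteriors give negligible mass to $\Theta_n^c$.

Form a model $\mathcal M^*$ by conditioning the prior on $\Theta_n$ and conditioning every response density, including the true one, on $\{b(y)\le\log^2n\}$. By (G1), the logarithm of the response normalizing constant and its first two $t$-derivatives are negligible, uniformly near the range of $\eta_0$.

The original and conditioned samples can be coupled to agree w.o.p. Under this coupling, w.o.p.:

- the two values of $S_n$ differ negligibly;
- the posterior $\mu$ of $\mathcal M^*$ has density at most $1+\varsigma$ with respect to the original posterior, where $\varsigma>0$ is negligible.

The model $\mathcal M^*$ satisfies (A1)–(A3) with $B=2$ and $\alpha\asymp\log^{-4}n$, because $(e^{\alpha l})''=\alpha e^{\alpha l}(l''+\alpha l'^2)$.

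From now on $\ell_i,a_i,u_i,\Psi,\Delta,\Gamma$ refer to $\mathcal M^*$, and $D_n^*=E\Psi$. The symbols $l,\epsilon_i,w_i,b_i$ keep their original meanings. Exceptional events contribute negligibly to the expectations below, since the variables concerned have polynomially bounded second moments.

*Step 2: the design.* Equip $\mathbb H$ with the norm
$$\|h\|_n^2=\|h\|_{\mathbb H}^2+nE(\mathcal Ih^2).$$
Let $k_i$ represent evaluation at $x_i$ for this norm, and put $K_{ij}=\langle k_i,k_j\rangle_n$.

We have $\|h\|_{C^\beta}\le C\|h\|_{\mathbb H}$. Taking $r=n^{-1/(2\beta+d)}$ in the interpolation inequality
$$\|h\|_\infty\le C\big(r^{-d/2}\|h\|_{L^2}+r^\beta\|h\|_{C^\beta}\big)$$
therefore gives $K_{ii}\le C\sigma^2$.

The operator $\mathcal S=nE\{\mathcal I(x_1)k_1\otimes k_1\}$ has eigenvalues $n\lambda_j/(1+n\lambda_j)$. Hence
$$
\|\mathcal S\|_{op}\le1,\qquad d_n=\|\mathcal S\|_{HS}^2=n^2E(\epsilon_1^2\epsilon_2^2K_{12}^2)\le\mathrm{tr}\,\mathcal S\le Cn\sigma^2. \tag{5.1}
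$$

Let $\omega_i$ be $1$, $w_i$ or $b_i^2$. Apply the Marcinkiewicz–Zygmund inequality in Hilbert space to $\sum_i\omega_ik_i\otimes k_i$. Every $L^p$ norm of its Hilbert–Schmidt distance from its mean is $O(\sqrt n\sigma^2)$, so this distance is $o(1)$ w.o.p. Its mean lies between $c\mathcal S$ and $C\mathcal S$. Consequently, w.o.p., for all $h\in\mathbb H$,
$$
\|h\|_{\mathbb H}^2+\sum_ih(x_i)^2\ge c\|h\|_n^2,\qquad \sum_ib_i^2h(x_i)^2\le C\|h\|_n^2,\qquad\sum_{i,j}b_i^2b_j^2K_{ij}^2\le Cd_n. \tag{5.2}
$$
Also, w.o.p., the operator $\mathcal R=\sum_iw_ik_i\otimes k_i-\mathcal S$ has norm $o(1)$, $\sum_ib_i^4\le Cn$, and $\max_ib_i\le\log^{3/2}n$. We work on the intersection of all these events.

*Step 3: the variance.* Let $v=(\eta(x_i))_i$. Tilt its Gaussian prior law by $\exp(-c_0|v|^2/4)$. By (5.2), the resulting Gaussian law has covariance at most $CK$.

The law of $v$ under $\mu$ has a log-concave density with respect to this Gaussian. Indeed, each $\ell_i+c_0v_i^2/4$ is concave, and $\pi(\Theta_n\mid v)$ is log-concave in $v$. By (I1),
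$$
\mathrm{Var}_\mu\Phi(v)\le C\mu(\nabla\Phi^TK\nabla\Phi). \tag{5.3}
$$
Since $|\partial\rho_i/\partial v_i|\le Cb_i$, it follows that $0\le\Gamma\le C\mu(\Lambda K\Lambda)$, where $\Lambda=\Lambda(v)$ is diagonal and $|\Lambda_{ii}|\le b_i$. Then (5.2) gives $\|\Gamma\|_{op}\le C$ and $\|\Gamma\|_{HS}^2\le Cd_n$. By (4.3) and the row-sum argument following it,
$$
\|\Delta\|_{op}\le C,\qquad\|\Delta\|_{HS}^2\le Cd_n .
$$

Apply the variance bound in (I2) with $W_k=\Psi-\sum_{i\ne k}\psi(a_i^{-k})$. Using (4.8) and $|\chi(a_i^{-k},\Delta_{ik})|\le C\Delta_{ik}^2$, we obtain $\mathrm{Var}\,\Psi\le C(D_n^*+d_n)$.

For $i\ne k$, the identities $E_iu_i=E_iu_i^{-k}=1$ give
$$
E(u_i-1)(u_k-1)=E(u_i-u_i^{-k})(u_k-u_k^{-i})\le CE\Delta_{ik}^2 .
$$
Also $\sum_i(u_i-1)^2\le C\Psi$. By (2.1), therefore,
$$
\mathrm{Var}\,S_n(\mathcal M^*)\le C(D_n^*+d_n). \tag{5.4}
$$

*Step 4: the posterior mean.* Put $g=\eta-\eta_0$, $\bar g=\mu(g)$ and $U=\sum_i\epsilon_ik_i$. We show that $\bar g$ is close to $U$.

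For $h\in\mathbb H$, let $\hat h$ be the associated Gaussian linear functional. Since $\mu$ has a bounded density with respect to the prior, $\bar g\in\mathbb H$ and $\mu(\hat h)=\langle\bar g+\eta_0,h\rangle_{\mathbb H}$.

By the Cameron–Martin formula, the exponential of
$$
\sum_i\{l(y_i,v_i+h(x_i))-l(y_i,v_i)\}-\hat h(\eta)-\tfrac12\|h\|_{\mathbb H}^2
$$
has mean $1$ under the original posterior. Its mean under $\mu$ is therefore at most $1+\varsigma$. Jensen's inequality and (5.2) give, for $\|h\|_n\le1$,
$$
\sum_i\mu\{l'(y_i,v_i)\}h(x_i)-\langle\bar g+\eta_0,h\rangle_{\mathbb H}\le C\|h\|_n^2+\varsigma .
$$
Taking $\|h\|_n=\sqrt\varsigma$ shows that the linear functional on the left has norm $o(1)$.

The functional $h\mapsto\langle\eta_0,h\rangle_{\mathbb H}$ also has norm $o(1)$. Its squared norm is $\sum_j\eta_{0j}^2/(1+n\lambda_j)$, where $(\eta_{0j})$ are the coordinates of $\eta_0$ in the eigenbasis of $\mathbb H$.

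By (5.3), $\mu\{g(x_i)^2\}\le\delta|\bar g(x_i)|+C\sigma^2$. Hence
$$
\mu\{l'(y_i,v_i)\}=\epsilon_i-w_i\bar g(x_i)+O\big(b_i\delta|\bar g(x_i)|+b_i\sigma^2\big).
$$
Combining these facts with (5.2), we find
$$\|(\mathrm{Id}+\mathcal R)\bar g-U\|_n\le C\delta\Big\{\sum_i\bar g(x_i)^2\Big\}^{1/2}+o(1).$$
Put $H=\sum_ib_i^2U(x_i)^2$. Write $\bar g=U+(\bar g-U)$ and absorb the small multiples of $\|\bar g-U\|_n$. This gives
$$
\|\bar g-U\|_n\le2\|\mathcal RU\|_n+C\delta\sqrt H+o(1). \tag{5.5}
$$
Since the $\epsilon_j$ are conditionally centred, (5.1) gives
$$EH=\sum_{i,j}E(b_i^2\epsilon_j^2K_{ij}^2)\le Cd_n.$$

Next, write $\mathcal RU=\sum_{i,j}(w_ik_i\otimes k_i-\mathcal S/n)\epsilon_jk_j$. The terms with $i\ne j$ form a degenerate $U$-statistic, whose second moment is at most
$$2n^2E(w_1^2\epsilon_2^2K_{12}^2K_{11})\le C\sigma^2d_n.$$
The terms with $i=j$ sum to $\sum_iw_i\epsilon_iK_{ii}k_i-\mathcal SU/n$. By (5.2), this has norm at most $C\sqrt n\sigma^2+C/\sqrt n=o(1)$. Thus the square of the right side of (5.5) is bounded by a variable with expectation $o(d_n)$.

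*Step 5: the risk.* Since $a_i=-\log\mu(e^{-\ell_i})$ and $|\ell_i|\le2$, inequality (5.3) gives
$$
a_i=\mu(\ell_i)+O(\mathrm{Var}_\mu\ell_i)=\epsilon_i\bar g(x_i)+O\big(b_i\delta|\bar g(x_i)|+b_i^2\sigma^2\big).
$$
Therefore
$$
\sum_i\{a_i-\epsilon_iU(x_i)\}^2\le C\|\bar g-U\|_n^2+C\delta^2H+o(1).
$$
By Step 4, the left side has expectation $o(d_n)$. On the other hand, (5.1) gives
$$
E\sum_i\epsilon_i^2U(x_i)^2=(1-n^{-1})d_n+O(n\sigma^4).
$$
Hence $E\sum_ia_i^2\sim d_n$. Also $\max_i|a_i|\le\delta\max_ib_i+o(1)=o(1)$ w.o.p., and $\psi(a)\sim a^2/2$ near zero. Thus $D_n^*=E\Psi\sim d_n/2$.

The first assertion of (a) now follows from (5.4) and Step 1. For the second, apply Theorem 4 to $\mathcal M^*$ with $t=2\log n$. Transfer the bound to the original model by Step 1, and use the Borel–Cantelli lemma.

*Step 6: finite dimension.* Write $\eta=\eta_0+n^{-1/2}s^T\phi$. By Taylor's theorem and the law of large numbers, uniformly on $\Theta_n$,
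$$\sum_i\ell_i=s^T\zeta_n-\tfrac12|s|^2+o_P(1)(1+|s|^2).$$
On $\Theta_n$ the prior density is constant up to a factor $1+o(1)$. In the coordinate $s$, the set $\Theta_n$ contains a ball of diverging radius. So the moments of $s$ under $\mu$ differ by $o_P(1)$ from those of $N(\zeta_n,\mathrm{Id})$.

Now expand $a_i=\mu(\ell_i)-\frac12\mathrm{Var}_\mu\ell_i+O(\mu|\ell_i|^3)$. Up to $o_P(1)$, the three terms sum over $i$ to $\frac12(|\zeta_n|^2-q)$, $-q/2$ and $0$, respectively. This proves (b). ∎

**Theorem 8.** Let $\mathcal M_1$ and $\mathcal M_2$ share a response family satisfying (G1), and let their priors satisfy (G2). Suppose that $\mathbb H_1\subsetneq\mathbb H_2$, $\dim\mathbb H_1<\infty$ and $\eta_0\in\mathbb H_2$. Put $r=\dim\mathbb H_2-\dim\mathbb H_1$, and let $d_n$ refer to $\mathcal M_2$.

(i) If $\eta_0\notin\mathbb H_1$, then $\limsup n^{-1}\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)<0$ almost surely.

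(ii) If $\eta_0\in\mathbb H_1$ and $r=\infty$, then
$$
\frac{\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)}{d_n}\longrightarrow\frac12
$$
in probability. The convergence is almost sure if $d_n$ grows faster than every power of $\log n$.

(iii) If $\eta_0\in\mathbb H_1$ and $r<\infty$, then $\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)$ converges in distribution to $r-\frac12\chi_r^2$.

Consequently, PBF selects the smallest model containing $\eta_0$ with probability tending to one, for every $\eta_0\in\mathbb H_2$, if and only if $\dim\mathbb H_2=\infty$.

*Proof.* Part (ii) follows by applying Theorem 7(a) to both models. Part (iii) follows from Theorem 7(b), with nested bases, and the central limit theorem. In case (iii) the limiting error probability is $P(\chi^2_r>2r)>0$.

For (i), Theorem 7(a) and (5.1) give $S_n(\mathcal M_2)=o(n)$ almost surely. In $\mathcal M_1$, Jensen's inequality bounds $a_i$ above by the posterior mean of $\ell_i$. Hence
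$$S_n(\mathcal M_1)\le\sup_{\eta\in\mathbb H_1}\sum_i\ell_i(\eta).$$
The concave functions $n^{-1}\sum_i\ell_i$ converge almost surely, locally uniformly on $\mathbb H_1$, to $E\ell_1$. By (G1),
$$E\ell_1(\eta)\le-cE\min\{|\eta-\eta_0|(x_1),\,|\eta-\eta_0|^2(x_1)\}.$$
So the limit is strictly negative on $\mathbb H_1$ and tends to $-\infty$ at infinity. By concavity, the maxima converge to its negative maximum. ∎

## 6. Illustrations of PBF convergence

### 6.1 Linear versus Gaussian process regression

Condition (G1) holds for normal regression with known variance, Poisson regression with log link, and Bernoulli or geometric regression with logit or probit link. In each case one may take $b(y)=C(1+|y|)$.

Let $\mathcal M_1$ be linear regression with a nondegenerate centred normal prior on the coefficients. Let $\mathcal M_2$ add an independent Gaussian process with a fixed kernel. Suppose the true regression function is linear.

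For the squared exponential kernel, $\dim\mathbb H_2=\infty$. Theorem 8 shows that PBF selects $\mathcal M_1$ with probability tending to one.

For a Matérn kernel of smoothness $\nu>d/2$, we have $\lambda_j\asymp j^{-1-2\nu/d}$. Almost surely,
$$
\log PBF^{(n)}(\mathcal M_1,\mathcal M_2)\sim d_n/2\asymp n^{d/(2\nu+d)} .
$$

If instead $\mathcal M_2$ adds a single quadratic term, the error probability tends to $P(\chi_1^2>2)\approx0.157$.

### 6.2 Variable selection

Let $\mathcal M_1$ and $\mathcal M_2$ be Matérn models of the same smoothness $\nu>d/2$. Let them use the first $k<d$ covariates and all $d$ covariates, respectively. Suppose that $\eta_0$ is an infinitely differentiable function of the first $k$ covariates.

The two effective dimensions have orders $n^{k/(2\nu+k)}$ and $n^{d/(2\nu+d)}$. By Theorem 7, almost surely PBF discards the irrelevant covariates for all large $n$.

For large numbers of covariates, consider the binary models of Section 2.3. Theorem 5(b) applies to all subsets of size at most $s$ from $P$ covariates. Its remainder is polynomial in $s\log P$ and $\log n$, so $P$ may greatly exceed $n$.

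## 7. Summary and future direction

Below the exponential scale, the log PBF between two models satisfying (A1)–(A3) is the difference of their predictive risks, up to a nearly optimal fluctuation. In Gaussian process regression the leading term is $d_n/2$. Its divergence is exactly what makes nested selection consistent.

Our results concern independent observations and forward regression, and we have not optimized the logarithmic factor in Theorem 4. Section 5 assumes a fixed kernel and a true function in its reproducing kernel Hilbert space. Priors on kernel parameters generally destroy log-concavity, and Remark 6 shows that some substitute for it will be needed. Dependent data and inverse regression also remain to be treated at this scale.

## Appendix

### A. Proof of Lemma 1

First suppose that $\Theta\subseteq\mathbb R^N$ and that the $\ell_i$ are smooth. Concavity of $e^{\alpha\ell_i}$ gives $-\nabla^2\ell_i\ge\alpha\nabla\ell_i\nabla\ell_i^T$.

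Let $\mathcal J$ be the Jacobian of $(\ell_i)_{i\in A}$, and tilt $\mu_A$ by $e^{-\varepsilon|\theta|^2/2}$. The potential relative to $\pi$ then has Hessian at least $\alpha\mathcal J^T\mathcal J+\varepsilon\,\mathrm{Id}$. Since
$$\mathcal J(\alpha\mathcal J^T\mathcal J+\varepsilon\,\mathrm{Id})^{-1}\mathcal J^T\le\alpha^{-1}\mathrm{Id},$$
(I1) gives the claim on letting $\varepsilon\downarrow0$.

In general, by the Hahn–Banach theorem and separability, each $e^{\alpha\ell_i}$ is the infimum on $\Theta$ of countably many continuous affine functions $A_{i1},A_{i2},\dots$. We may take $A_{i1}=e^{\alpha B}$. Replace $e^{\alpha\ell_i}$ by
$$
-k^{-1}\log\sum_{r\le k}e^{-kA_{ir}} .
$$
These functions are smooth and concave, and they depend on finitely many linear functionals. They converge pointwise to $e^{\alpha\ell_i}$ as $k\to\infty$. For large $k$ they are uniformly bounded away from $0$ and $\infty$ on $\Theta$.

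The finite-dimensional argument applies to them by (A1), since it did not use normalization of the densities. Bounded convergence completes the proof. ∎

### B. Localization of the Gaussian process posterior

We use the notation of Section 5 and put $N=n\sigma^2=\sigma^{-d/\beta}$. Let $L(g)$ be the log-likelihood ratio of $\eta_0+g$ against $\eta_0$. The argument follows the usual prior mass and sieve scheme; see van der Vaart and van Zanten (2008).

*The denominator.* Let $W\sim\pi$. A $C^\beta$ ball of prior mass at least $1/2$ can be covered by $e^{CN}$ sup-norm balls of radius $\sigma$. Anderson's inequality therefore gives $\pi(\|W\|_\infty\le\sigma)\ge e^{-CN}$.

By the Cameron–Martin formula,
$$M=\int\exp\{L(W)-\hat\eta_0(W)-\tfrac12\|\eta_0\|_{\mathbb H}^2\}\,d\pi.$$
Restrict this integral to $\{\|W\|_\infty\le\sigma\}$. On that set, $L(W)\ge\sum_i\epsilon_iW(x_i)-\sigma^2\sum_ib_i$. Apply Jensen's inequality. The linear terms vanish by symmetry, so $M\ge e^{-C'N}$ w.o.p.

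*The numerator.* Put $R=\sqrt{N\log n}$. By Fernique's theorem,
$$\pi(\|\eta-\eta_0\|_{C^\beta}>R)\le Ce^{-cN\log n}.$$
Partition $[0,1]^d$ into cubes $Q$ of side $r\asymp(\delta^3/R)^{1/\beta}$, and put $m=nr^d$. Up to logarithmic factors, $m\delta^2/N$ equals $n^{1-d/(2\beta)}$. It therefore grows polynomially.

Apply Rosenthal's inequality to the $b_i$ and to the finitely many rescaled monomials in each cube. This gives an event $\mathcal E$, of overwhelming probability, on which
$$
\sum_{x_i\in Q}b_i\le Cm,\qquad\sum_{x_i\in Q}P(x_i)^2\ge cm,\qquad\Big|\sum_{x_i\in Q}\epsilon_iP(x_i)\Big|\le m^{2/3}
$$
for every $Q$ and every polynomial $P$ of degree less than $\beta$ with $\sup_Q|P|=1$.

Let $L_Q$ be the part of $L$ contributed by the observations with $x_i\in Q$. Suppose that $\|g\|_{C^\beta}\le R$ and $\sup_Q|g|=\delta$. On $Q$, the function $g$ is within $C\delta^3$ of its Taylor polynomial. Hence, on $\mathcal E$ and for large $n$,
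$$
L_Q(g)\le\sum_{x_i\in Q}\Big\{\epsilon_ig(x_i)-\frac{c_0}2g(x_i)^2\Big\}\le2\delta m^{2/3}+Cm\delta^3-cm\delta^2\le-c''m\delta^2 .
$$
Since $L_Q$ is concave and $L_Q(0)=0$, the same bound holds when $\sup_Q|g|>\delta$.

For every fixed $g$, we have $Ee^{L(g)}=Ee^{L(g)-L_Q(g)}=1$. Fubini's theorem now gives
$$
E\Big[1_{\mathcal E}\int_{\Theta_n^c}e^{L(\eta-\eta_0)}d\pi\Big]\le Ce^{-cN\log n}+e^{-c''m\delta^2}.
$$
By Markov's inequality and the lower bound on $M$, the posterior mass of $\Theta_n^c$ is at most $e^{-N}$ w.o.p. The same argument, with the same $\delta$, applies to samples of size $n-1$. A union bound then covers all leave-one-out posteriors. ∎
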